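# A Short Proof of the Type-1 Dichotomy for Asymmetric Weighted Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the dichotomy theorem of Gribkoff, Van den Broeck and Suciu: if the lifted inference algorithm Lift$^R$ fails on a Type-1 CNF query, then computing the probability of that query is #P-hard. First, we locate the boundary of the dichotomy by a test on the $2\times2$ submatrices of a matrix of polynomials. Second, we prove hardness on one side of the boundary by a single reduction, which interpolates a polynomial in three variables. Finally, we show by taking greatest common divisors that the algorithm cannot fail on the other side. Beyond textbook facts, the proof uses only the #P-hardness of counting independent sets in bipartite graphs.

## 1 INTRODUCTION

Weighted first-order model counting (WFOMC) asks for the total weight of the models of a sentence over a finite domain. It is the task behind both inference in statistical relational models and query evaluation in probabilistic databases (PDBs). In its *asymmetric* form, every ground atom has its own probability. Lifted inference algorithms attack the problem by decomposing the sentence, and they give up when none of their rules applies. One would like to know that they give up only on intractable sentences.

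Dalvi and Suciu (2012) established this for monotone queries. Gribkoff, Van den Broeck and Suciu (2014), cited below as GVS, extended the algorithm to CNF queries with negation and called it Lift$^R$. Their main theorem is that it is complete for a two-variable class, the Type-1 queries.

Negation makes hardness proofs difficult because there may be no way to switch off the constraint between two domain elements. When a graph is encoded in a PDB, its non-edges then contribute to the probability along with its edges. GVS track four ratios between the two contributions and ask when these can be varied independently. This leads them to annihilating polynomials, Jacobians, the Nullstellensatz and a case analysis of shared factors, with one case referred to the zigzag construction of Dalvi and Suciu. Further arguments handle multiple unary symbols and inclusion/exclusion.

The proof given here needs none of these steps. Three of the four parameters can be absorbed into the probabilities of the unary atoms. What remains is one *cross ratio*, and it matters only whether this function is constant.

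Our first contribution, in Section 4, is the resulting explicit criterion, which Section 5 illustrates. The second, in Section 6.1, is one reduction that applies directly to every hard Type-1 query, with any number of unary symbols. The third, in Section 6.2, is a direct argument that Lift$^R$ does not fail on the remaining queries.

## 2 BACKGROUND

### 2.1 RELATIONAL LOGIC

We use first-order logic without equality or function symbols, over finite nonempty domains. A *clause* is a disjunction of literals whose variables are universally quantified. A *CNF* is a conjunction of clauses, and a *union-CNF* is a disjunction of CNFs.

### 2.2 WEIGHTED MODEL COUNTING

A PDB consists of a domain $\mathrm{Dom}$ and a rational probability for each ground atom. The atoms are independent, and $\Pr(Q)$ is the probability that the resulting structure satisfies $Q$. The query is fixed and the PDB is the input. As in GVS, hardness refers to polynomial-time Turing reductions, and the starting point is the problem #PP2CNF.

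**Theorem 2.1** (Provan and Ball, 1983). *Given $E\subseteq[n]\times[n]$, it is #P-hard to compute the number $\#\Phi$ of satisfying assignments of $\Phi=\bigwedge_{(i,j)\in E}(U_i\lor V_j)$.*

By recording which variables are false, we see that $\#\Phi$ is the number of pairs $u,v\in\{0,1\}^n$ with $e(u,v)=0$, where
$$e(u,v)=\sum_{(i,j)\in E}u_iv_j .$$

## 3 ALGORITHM Lift$^R$

This section recalls the algorithm of GVS. We omit its preprocessing, since Type-1 queries already have the required form.

### 3.1 DEFINITIONS

An *implicate* of a CNF $P$ is a clause implied by $P$. It is *prime* if no implicate is strictly stronger and no proper subclause is an implicate.

Linking the literals of a clause that share a variable divides the clause into *components*. The clause is *disconnected* if it has at least two. If a prime implicate of $P$ has components $D_1,\dots,D_r$ with $r\ge2$, then *splitting* on it replaces $P$ by the equivalent union-CNF $\bigvee_t(P\land D_t)$.

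A *separator* selects from each clause a variable that occurs in all of its atoms. Atoms with the same relation symbol must have the selected variable in the same position.

### 3.2 ALGORITHM DESCRIPTION

> **Step 0.** If the query is a ground literal, look up its probability.
>
> **Step 1.** Split until no disjunct has a disconnected prime implicate, and delete redundant disjuncts. This gives $Q_1\lor\dots\lor Q_m$, in which no disjunct implies another.
>
> **Step 2.** If the disjuncts form two groups with no common relation symbol, recurse on the groups and use independence.
>
> **Step 3.** Otherwise, if $m>1$, apply inclusion/exclusion, cancel equivalent terms, and recurse on the remaining conjunctions of disjuncts.
>
> **Step 4.** Otherwise the query is a single CNF.
>
> **Step 5.** If its clauses form two groups with no common relation symbol, recurse on the groups and multiply.
>
> **Step 6.** If it has a separator, substitute each domain element for the separator, recurse, and multiply. The substitution lowers the arity of every symbol.
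>
> Otherwise **FAIL**.

GVS leave two points informal, and we read them as their own examples and proof do.

First, CNFs are kept simplified (their Section 5.1). Each is written as a conjunction of distinct prime implicates, and valid and unsatisfiable queries evaluate to 1 and 0. Some such convention is necessary: no rule applies to the unsimplified query $(R(x)\lor S(x,y)\lor T(y))\land(R(x)\lor S(x,y)\lor\neg T(y))$, although it is equivalent to the easy query $R(x)\lor S(x,y)$.

Second, splitting continues as long as a disconnected prime implicate is available (their Section 5.4 and Appendices A.4 and A.10.2). In particular, a derived prime implicate counts as a clause of the query, so its components meet their condition of subsuming a clause.

Our proof holds however the remaining choices are made.

## 4 MAIN COMPLEXITY RESULT

A *Type-1 query* is a CNF whose atoms, negated or not, are *left* atoms $R_1(x),R_2(x),\dots$, *binary* atoms $S_1(x,y),\dots,S_d(x,y)$, and *right* atoms $T_1(y),T_2(y),\dots$. Thus
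$$Q=\forall x\,\forall y\;F\big(\mathbf R(x),\mathbf S(x,y),\mathbf T(y)\big)$$
for a Boolean function $F$. Our goal is the following result, which is Theorem 4.2 of GVS.

**Theorem 4.1.** *If Lift$^R$ fails on a Type-1 query $Q$, then computing $\Pr(Q)$ is #P-hard.*

A *left type* is a truth assignment $a$ to the left symbols, and a *right type* is a truth assignment $b$ to the right symbols. Every element of a structure has one type of each kind.

Let $f_{ab}(s)$ be the probability that $F(a,\mathbf S,b)$ holds when the $d$ binary atoms are independent with probability vector $s$. This is a multilinear polynomial that agrees with $F(a,\cdot,b)$ on $\{0,1\}^d$. If $F(a,\cdot,b)$ is unsatisfiable, it is the zero polynomial. Otherwise it is positive throughout $(0,1)^d$.

In a PDB, let $\mu_i$ and $\nu_i$ be the distributions of the left and right types of element $i$, and let $s_{ij}$ be the probability vector of $\mathbf S(i,j)$. Conditioning on all left types $\sigma_i$ and right types $\tau_j$ gives
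$$\Pr(Q)=\sum_{\sigma,\tau}\ \prod_i\mu_i(\sigma_i)\prod_j\nu_j(\tau_j)\prod_{i,j}f_{\sigma_i\tau_j}(s_{ij}).\tag{1}$$

**Definition 4.2.** A *rectangle* is a product $A\times B$ of nonempty sets of left and right types such that $f_{ab}\neq0$ for all $a\in A$ and $b\in B$. An *obstruction* is a rectangle $\{a_0,a_1\}\times\{b_0,b_1\}$ whose *cross ratio*
$$\rho(a_0,a_1;b_0,b_1)=\frac{f_{a_0b_0}\,f_{a_1b_1}}{f_{a_0b_1}\,f_{a_1b_0}}$$
is a nonconstant rational function of $s$.

Theorem 4.1 follows at once from a more explicit statement.

**Theorem 4.3.** *Let $Q$ be a Type-1 query.*

*(a) If $Q$ has an obstruction, then computing $\Pr(Q)$ is #P-hard.*

*(b) If $Q$ has no obstruction, then Lift$^R$ does not fail on $Q$, and $\Pr(Q)$ is computable in polynomial time.*

## 5 PROPERTIES OF THE CRITERION

The table applies the criterion to three queries discussed by GVS, each over the atoms $R(x)$, $S(x,y)$ and $T(y)$.

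| Query | $f_{00},\ f_{01},\ f_{10},\ f_{11}$ | Cross ratio | Complexity |
|---|---|---|---|
| $(R\lor S)\land(S\lor T)$ | $s,\ s,\ s,\ 1$ | $1/s$ | #P-hard |
| $(R\lor\neg S)\land(S\lor\neg T)$ | $1-s,\ 0,\ 1,\ s$ | no $2\times2$ rectangle | PTIME |
| $(R\lor\neg S\lor T)\land(\neg R\lor S\lor\neg T)$ | $1-s,\ 1,\ 1,\ s$ | $s(1-s)$ | #P-hard |

The first two rows show how negation can make a query easier: it creates a zero entry, which destroys the obstruction. In the third row the cross ratio never equals 1, so no choice of $s$ removes the interaction between two elements. The reduction below does not need such a choice.

## 6 PROOF OF THEOREM 4.3

### 6.1 QUERIES WITH AN OBSTRUCTION

We want to confine each element to the two left types and two right types of an obstruction. Unary probabilities alone can confine a type only to a subcube, so we choose the obstruction with some care. Write $[a_0,a_1]$ for the set of types that agree with $a_0$ and $a_1$ wherever these two agree.

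**Lemma 6.1.** *If $Q$ has an obstruction, then some inclusion-maximal rectangle $A\times B$ contains an obstruction with*
$$A\cap[a_0,a_1]=\{a_0,a_1\},\qquad B\cap[b_0,b_1]=\{b_0,b_1\}.$$

*Proof.* Extend any obstruction to a maximal rectangle $A\times B$. Among the obstructions inside it, choose one that minimizes the sum of Hamming distances $\mathrm{dist}(a_0,a_1)+\mathrm{dist}(b_0,b_1)$. A third type $a\in A\cap[a_0,a_1]$ would be strictly closer to each of $a_0,a_1$ than they are to each other. But
$$\rho(a_0,a_1;b_0,b_1)=\rho(a_0,a;b_0,b_1)\,\rho(a,a_1;b_0,b_1),$$
so one of the two factors would be nonconstant, contradicting minimality. The argument for $B$ is symmetric. ∎

*Proof of Theorem 4.3(a).* Fix $A\times B$ and an obstruction as in Lemma 6.1, and write $\rho$ for its cross ratio. Put $o=(\tfrac12,\dots,\tfrac12)$ and $\gamma=\rho(o)>0$. Let $E\subseteq[n]\times[n]$ be a nonempty instance of #PP2CNF.

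**The database.** The domain is the disjoint union of $[n]$ and $A\times B$. The probabilities depend on a rational point $s\in(0,1)^d$ and on positive rationals $\xi_i,\eta_j$, all chosen below.

- The element $(a,b)\in A\times B$, called an *anchor*, has left type $a$ and right type $b$ with probability 1.
- For $i\in[n]$, the left atoms on which $a_0$ and $a_1$ agree take that common value with probability 1. One of the other left atoms takes its value in $a_1$ with probability $\xi_i/(1+\xi_i)$, and the rest have probability $\frac12$. Thus $\mu_i$ has support $[a_0,a_1]$, and $\mu_i(a_1)=\xi_i\,\mu_i(a_0)$.
- In the same way, for $j\in[n]$, the distribution $\nu_j$ has support $[b_0,b_1]$, and $\nu_j(b_1)=\eta_j\,\nu_j(b_0)$.
- We set $s_{ij}=s$ for $(i,j)\in E$, and $s_{ij}=o$ for every other pair in $\mathrm{Dom}\times\mathrm{Dom}$.

**Its probability.** Consider a nonzero term of (1) and an element $i\in[n]$. The anchors force $f_{\sigma_ib}\ne0$ for every $b\in B$. Since the rectangle is maximal, $\sigma_i\in A$, and Lemma 6.1 gives $\sigma_i\in\{a_0,a_1\}$. Likewise $\tau_j\in\{b_0,b_1\}$ for $j\in[n]$. We can therefore index the terms by $u,v\in\{0,1\}^n$, where $\sigma_i=a_{u_i}$ and $\tau_j=b_{v_j}$.

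Let $\sigma^0,\tau^0$ be the types for $u=v=0$, and let $K>0$ be the corresponding term. For $i,j\in[n]$ define
$$\alpha_i=\prod_{t\in\mathrm{Dom}}\frac{f_{a_1\tau^0_t}(s_{it})}{f_{a_0\tau^0_t}(s_{it})},\qquad \beta_j=\prod_{t\in\mathrm{Dom}}\frac{f_{\sigma^0_tb_1}(s_{tj})}{f_{\sigma^0_tb_0}(s_{tj})}.$$
These numbers are positive and do not depend on $\xi$ or $\eta$. For $p,q\in\{0,1\}$, the definition of $\rho$ gives
$$\frac{f_{a_pb_q}}{f_{a_0b_0}}=\Big(\frac{f_{a_1b_0}}{f_{a_0b_0}}\Big)^{p}\Big(\frac{f_{a_0b_1}}{f_{a_0b_0}}\Big)^{q}\rho^{\,pq}.$$
Hence the term indexed by $(u,v)$ equals
$$K\prod_{i\in[n]}(\alpha_i\xi_i)^{u_i}\prod_{j\in[n]}(\beta_j\eta_j)^{v_j}\prod_{i,j\in[n]}\rho(s_{ij})^{u_iv_j}.$$

Given positive integers $X$ and $Y$, choose $\xi_i=X/\alpha_i$ and $\eta_j=Y/\beta_j$. With $Z=\rho(s)/\gamma$, the last product is $\gamma^{|u||v|}Z^{e(u,v)}$, where $|u|$ is the number of ones in $u$. Let $N(k,l,r)$ count the pairs $(u,v)$ with $|u|=k$, $|v|=l$ and $e(u,v)=r$. Then
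$$\frac{\Pr(Q)}{K}=\sum_{k=0}^n\sum_{l=0}^n\sum_{r=0}^{|E|}N(k,l,r)\,\gamma^{kl}\;X^kY^lZ^r.\tag{2}$$
The coefficients $N(k,l,r)\gamma^{kl}$ do not depend on $X$, $Y$ or $s$.

**Interpolation.** Since $\rho$ is nonconstant, there is a rational point $s^*\in(0,1)^d$, depending only on $Q$, with $\rho(s^*)\ne\gamma$. On the segment from $o$ to $s^*$, the function $\rho$ is a nonconstant quotient of positive univariate polynomials of degree at most $2d$. It therefore takes each value at most $2d$ times. So among $2d|E|+1$ equally spaced points $s$ of the segment, we find $|E|+1$ that give distinct values of $Z$.

For each of these points and all $X,Y\in[n+1]$, we ask the oracle for $\Pr(Q)$ and divide by $K$. This evaluates the polynomial (2) on an $(n+1)\times(n+1)\times(|E|+1)$ grid. Univariate interpolation in each variable in turn yields all its coefficients. Dividing by $\gamma^{kl}$ gives the counts $N(k,l,r)$, and
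$$\#\Phi=\sum_{k,l}N(k,l,0).$$
The numbers $\alpha_i$, $\beta_j$ and $K$ are explicit products of $O(n^2)$ rationals of polynomial length. The reduction thus runs in polynomial time, and Theorem 2.1 completes the proof. ∎

### 6.2 QUERIES WITHOUT AN OBSTRUCTION

For sets of types $A$ and $B$, define the Type-1 query
$$Q_{A,B}=Q\ \land\ \forall x\,(\mathbf R(x)\in A)\ \land\ \forall y\,(\mathbf T(y)\in B).$$
We call it a *rectangle query* if $A\times B$ is a rectangle. We show that rectangle queries factor, that the algorithm cannot fail on factored queries, and that Step 1 produces only rectangle queries.

**Lemma 6.2.** *If $Q$ has no obstruction, then every rectangle query is equivalent to*
$$\forall x\forall y\;G(\mathbf R(x),\mathbf S'(x,y))\ \land\ \forall x\forall y\;H(\mathbf S''(x,y),\mathbf T(y))\tag{3}$$
*for some Boolean functions $G,H$ and disjoint sets $\mathbf S',\mathbf S''$ of binary symbols.*

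*Proof.* We work in the unique factorization domain $\mathbb Q[s_1,\dots,s_d]$ and write $\sim$ for equality up to a nonzero constant. Fix $(a_0,b_0)$ in the rectangle $A\times B$. As there is no obstruction,
$$f_{ab}\,f_{a_0b_0}\sim f_{ab_0}\,f_{a_0b}\qquad(a\in A,\ b\in B).$$
Let $g_a=\gcd_{b\in B}f_{ab}$, and let $h_b$ be the polynomial $f_{a_0b}/g_{a_0}$. Taking the gcd over $b$ on both sides gives $g_af_{a_0b_0}\sim f_{ab_0}g_{a_0}$. Dividing the first relation by the second gives
$$f_{ab}\sim g_a\,h_b .$$
Every $f_{ab}$ here is nonzero and multilinear, so no variable occurs both in some $g_a$ and in some $h_b$. For $a\in A$, $b\in B$ and $z\in\{0,1\}^d$, the formula $F(a,z,b)$ holds exactly when $g_a(z)\neq0$ and $h_b(z)\ne0$. So we let $G$ say "$a\in A$ and $g_a(z)\ne0$", and let $H$ say "$b\in B$ and $h_b(z)\neq0$". ∎

**Lemma 6.3.** *Lift$^R$ does not fail on a CNF equivalent to (3).*

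*Proof.* Color the symbols of $G$ red and those of $H$ blue. The *pivot* of a red atom is its first argument, and the pivot of a blue atom is its last. Call a clause *pure* if all its atoms have the same color and the same pivot. The sentence (3) is a conjunction of pure clauses.

Every prime implicate $C$ of a conjunction $P$ of pure clauses is pure. To see this, ground $P$ over the variables of $C$, regarded as distinct constants. Since there is no equality, a subclause of $C$ is an implicate exactly when this grounding implies it propositionally. The grounding is a conjunction of formulas on disjoint sets of atoms, one for each color and pivot, and $C$ divides into corresponding parts. If none of these formulas implied its part of $C$, their counterexamples would combine into a counterexample to $C$. So one part is an implicate, and by primality it is all of $C$.

Pure clauses are connected. Hence Step 1 does nothing, and the simplified query consists of pure clauses, as does every query passed on by Step 5. When Step 5 does not apply, all clauses have the same color. Their pivots then form a separator, and Step 6 applies.

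After Step 6 every symbol has arity at most 1, and this remains true in all deeper calls. When such a call reaches Step 4, its clauses are connected. Each is therefore either a ground literal or a clause with one variable common to all its atoms. A ground literal shares its nullary symbol with no other clause, so if there is one, Step 0 or Step 5 applies. Otherwise Step 6 applies. ∎

The next fact is immediate for prime implicates of the Boolean formula $F$. We prove it because Step 1 is stated for first-order implicates.

**Fact 6.4.** *Let $L(x)$ and $M(y)$ be disjunctions of literals on distinct left and right symbols, respectively. If a CNF $P$ implies $L(x)\lor M(y)$ but implies neither $L$ nor $M$, then $P$ has a disconnected prime implicate.*

*Proof.* Let $I$ be a two-element structure in which one element falsifies every literal of $L$ and satisfies every literal of $M$, while the other does the reverse. Then $I$ violates $L(x)\lor M(y)$.

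Let $C$ be an implicate of $P$ that implies $L(x)\lor M(y)$. Each literal of $C$ has the symbol and sign of a literal of $L$ or $M$. Otherwise, making it true everywhere in $I$ would satisfy $C$ and leave $L(x)\lor M(y)$ false. So $C$ has only unary atoms, and there are finitely many such clauses up to equivalence. A strongest such $C$ with the fewest literals is prime.

If this $C$ were connected, it would have a single variable. As $P$ implies neither $L$ nor $M$, it would contain a literal from each, and so it would hold in $I$. This is a contradiction. ∎

**Lemma 6.5.** *On a satisfiable Type-1 query $Q$, each disjunct produced by Step 1 is equivalent to a rectangle query.*

*Proof.* Let $P$ be one of the disjuncts $Q_1,\dots,Q_m$. It is satisfiable, since it is not redundant. Let $A$ and $B$ be the sets of left and right types that occur in models of $P$, so that $P\Rightarrow Q_{A,B}$.

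Suppose that $f_{ab}=0$ for some $a\in A$ and $b\in B$. Then $P$ implies the clause $(\mathbf R(x)\ne a)\lor(\mathbf T(y)\ne b)$ but neither half of it. By Fact 6.4, Step 1 would not have stopped. Hence $A\times B$ is a rectangle.

Next, $Q_{A,B}$ implies some $Q_t$. If not, choose for every $t$ a model of $Q_{A,B}$ that violates $Q_t$, and take the disjoint union of these models. Because $A\times B$ is a rectangle, we can set the binary atoms on each ordered pair from different parts so that $F$ holds. The resulting structure satisfies $Q$. It also violates every $Q_t$, since a violated clause stays violated in an extension. This contradicts $Q\equiv\bigvee_tQ_t$.

Thus $P\Rightarrow Q_{A,B}\Rightarrow Q_t$. No disjunct implies another, so $P=Q_t$ and $P\equiv Q_{A,B}$. ∎

*Proof of Theorem 4.3(b).* We may assume that $Q$ is satisfiable. By Lemma 6.5, Step 1 writes $Q$ as a disjunction of rectangle queries. Step 2 passes on subdisjunctions, which are already fully split. Step 3 passes on conjunctions of disjuncts, and
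$$Q_{A,B}\land Q_{A',B'}\equiv Q_{A\cap A',\,B\cap B'}$$
is either unsatisfiable or again a rectangle query. By Lemmas 6.2 and 6.3, the algorithm fails on none of these.

For the polynomial bound, note that the types occurring in any model of $Q$ form a rectangle. So $Q$ is the disjunction of all its rectangle queries. By inclusion/exclusion, $\Pr(Q)$ is a fixed linear combination of probabilities of sentences (3). The two halves of (3) are independent. The first has probability
$$\prod_i\sum_a\mu_i(a)\prod_j\Pr\big(G(a,\mathbf S'(i,j))\big),$$
and the second is symmetric. ∎

## 7 RELATED WORK

Theorem 4.1 and the algorithm are due to GVS, and we know of no other proof of the theorem. We keep from their argument the polynomials $f_{ab}$ and the link between factoring them and decomposing the query. We also keep their plan of recovering counts of assignments to $\Phi$ from a PDB with one probability vector on edges and another on non-edges. The proofs diverge at the element-dependent unary probabilities, which leave only the cross ratio, and at the anchors, which remove the need to rewrite the query.

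Kenig and Suciu (2021) show that the hard monotone queries of Dalvi and Suciu (2012) stay hard with probabilities in $\{0,\frac12,1\}$. Their Lemma 1.2 uses gcds to prove that a $2\times2$ determinant of arithmetizations vanishes exactly when the formula decomposes. Lemma 6.2 is a version of that statement for rectangles of any size. Our reduction, like that of GVS, uses unrestricted rational probabilities. Fink and Olteanu (2016) obtain dichotomies for other classes of queries with negation. Sums over types such as (1) are standard in symmetric WFOMC (Beame et al., 2015).

Several of our devices come from counting complexity. Reduction by interpolation goes back to Valiant (1979). Rank-one conditions govern the dichotomy for nonnegative partition functions (Bulatov and Grohe, 2005). Pinned vertices are a standard way to isolate a submatrix (Grohe and Thurley, 2011). Moving edge factors into vertex weights is routine for two-state spin systems, as is choosing a closest pair of tuples in a Boolean relation. Göbel et al. (2015) classify an unweighted counting problem in which, as here, non-edges also impose constraints. None of these dichotomies is used in our proof.

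## 8 CONCLUSION

The complexity of a Type-1 query is determined by the cross ratios of the zero-free $2\times2$ submatrices of $(f_{ab})$. If one of them is nonconstant, a single interpolation proves #P-hardness. If all are constant, every rectangle query factors and Lift$^R$ does not fail. This proves the theorem of GVS for all Type-1 queries. Their conjecture that Lift$^R$ is complete for arbitrary CNF queries is not addressed here.
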